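# The Price of Commitment in Multiple Pursuer Multiple Evader Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The defense of a flat border by $N$ pursuers against $M\le N$ slower evaders is considered, where each pursuer can capture one evader. The known solution of this game requires the pursuers to keep their initial assignment. Here that requirement is removed, at states where a best assignment keeps all evaders off the border. If the evader-to-pursuer speed ratios are at most $\alpha<1$, commitment is shown to increase the evaders' total advance by a factor of at most $K(\alpha)=(2-\alpha^2)/(2-2\alpha^2)$, for all team sizes. This constant is optimal in the plane for $\alpha\le0.642$, and for every $\alpha$ in sufficiently high dimension. In the plane, the excess $K(\alpha)-1$ is always optimal to within a factor of 20. It is also shown that the committed solution gives the exact Value without commitment when each pursuer sees the evaders in distinct directions and the evaders are slow enough, depending on their number, the geometry and the spread of speeds. No condition on the speeds alone suffices: for every choice of speeds in the 2 vs. 2 game, switching strictly helps on an open set of states.

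## I. Introduction

A conflict between teams of pursuers and evaders involves two decisions: how each player moves, and who pursues whom. For small engagements the first can often be settled by the geometric method of Isaacs [1]. Large engagements are usually split into small ones by an assignment. Reference [2] proposed this decomposition as a conservative solution of multi-player pursuit, and matching methods for reach-avoid games were developed in [3], [4]. The work in [5] showed that a pursuer can confine capture to any neighborhood of the initial Apollonius disk. The recent paper [6] solves the game of a coalition against one evader in any dimension, and uses assignment to obtain a lower bound when there are several evaders.

Other papers examine what a restricted strategy gives away. The authors of [7] compared cooperative and decentralized capture times for three pursuers and one evader. Reference [8] gives a test, in terms of convex combinations of gradients, for an envelope of solutions of the Hamilton-Jacobi-Isaacs (HJI) equation to be a solution. Guidance with a delayed choice of target was studied in [9] for known target probabilities, and in [10], through virtual targets, for evaders on fixed courses.

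The closest work is that of Garcia, Casbeer, Von Moll, and Pachter [11]. Their main result, Theorem 4 together with its $N=M$ counterpart, expresses the Value of the Border Defense Differential Game (BDDG) as a maximum over assignments. It assumes that the assignment is fixed at the initial time, as does the three-dimensional solution in [12]. Without commitment, [11, Corollary 1] gives only a lower bound, and [11, Remark 6] asks when switching benefits the pursuers.

This paper treats the BDDG with unrestricted pursuers. They may switch targets, postpone their choice, or help against one evader and then capture another. We prove three results.

- The formula of [11] is not the Value in general, whatever the speeds (Theorem 1).
- It is always accurate to within the factor $K(\alpha)$ in the evaders' total advance (Theorem 2). No smaller factor is valid in all dimensions, or in the plane when $\alpha\le 0.642$ (Theorem 3).
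- It is exact for sufficiently slow evaders seen in distinct directions, including on dispersal surfaces and under simultaneous capture (Theorem 4).

These results concern states at which a best assignment keeps every evader off the border. We do not obtain a closed form for the Value at every state.

Section II formulates the game. Section III treats two pursuers and two evaders, and Section IV treats arbitrary teams. Examples, extensions and conclusions follow in Sections V–VII.

## II. The Game

The players move in $\mathbb R^d$, $d\ge2$; the game of [11] has $d=2$. Let $n$ be the upward unit vector and $y(q)=n\cdot q$ the height of a point $q$. The border is $\{y=0\}$. Pursuer $P_i$ and evader $E_j$ have positions $p_i,e_j$ and measurable velocities with
$$|\dot p_i|\le w_i,\qquad |\dot e_j|\le v_j,\qquad i=1,\dots,N,\quad j=1,\dots,M.$$
We assume $N\ge M$ and $0<\alpha_{ij}=v_j/w_i<1$, and we put $\alpha=\max\alpha_{ij}$. The state $\mathbf x$ is the list of all positions.

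A pursuer at the position of an evader may capture it, and both then leave the game. As in [11], a pursuer can pass an evader without capturing it. The pursuers maximize, and the evaders minimize,
$$J=\sum_{j=1}^M y(e_j(t_j)),$$
where $t_j$ is the capture time of $E_j$. We set $J=-\infty$ unless every evader is captured before it reaches the border.

A strategy of the pursuers is nonanticipative [13]: their motion and captures up to time $t$ depend only on the evaders' motion up to time $t$. The Value $V(\mathbf x)$ is the supremum over these strategies of the infimum of $J$ over the evaders' controls.

*Apollonius ball.* Fix a pair $P_i,E_j$ and omit its indices, including those on the speed ratio. Put $z=e-p$ and $u=z/|z|$. The set $\mathcal B=\{q:|q-e|\le\alpha|q-p|\}$ is the ball with radius and center
$$r=\frac{\alpha|z|}{1-\alpha^2},\qquad o=e+\alpha ru=\frac{e-\alpha^2p}{1-\alpha^2}.$$
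Its lowest point lies below $e$ by
$$\ell=r(1-\alpha u\cdot n)=\frac{\alpha(|z|-\alpha z\cdot n)}{1-\alpha^2}\le\frac{\alpha|z|}{1-\alpha}.\tag{1}$$
For a unit vector $\omega$ with $\omega\cdot n<0$, the ray from $e$ in direction $\omega$ leaves $\mathcal B$ after descending by
$$h(\omega)=r\,|\omega\cdot n|\left(b+\sqrt{1-\alpha^2+b^2}\right),\qquad b=\alpha u\cdot\omega.\tag{2}$$
An evader moving along a ray at full speed cannot be captured in the interior of $\mathcal B$, because it reaches those points first.

*Parallel pursuit* is the law $\dot p=\dot e+su$, where $s>0$ is determined by $|\dot p|=w$. The following property is classical [14]. We include the proof because the equality case is needed.

**Lemma 1.** *Under parallel pursuit of a point moving with speed at most $v$, the direction $u$ is constant, the distance decreases at rate at least $w-v$, and the balls $\mathcal B(t)$ are nested and decreasing. The lowest point of $\mathcal B(t)$ rises at a rate $\varphi(\dot e)\ge0$. The function $\varphi$ is continuous and vanishes only if $\dot e$ is the full-speed velocity toward that point.*

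*Proof.* We have $\dot z=-su$ and $s\ge w-v$. With $k=1-\alpha^2$, it follows that $\dot r=-\alpha s/k$ and $\dot o=\dot e-\alpha^2su/k$. Expanding the squares gives
$$k(\dot r^2-|\dot o|^2)=\alpha^2|\dot e+su|^2-|\dot e|^2=v^2-|\dot e|^2\ge0.$$
Thus $|\dot o|\le-\dot r$, so the balls are nested and $\varphi=\dot o\cdot n-\dot r\ge0$. Equality requires $|\dot e|=v$ and $\dot o=\dot rn$. Then $\dot e$ is a positive multiple of $\alpha u-n$, which points to the lowest point. $\square$

*The committed game.* An assignment is a partition of the pursuers into nonempty sets $S_1,\dots,S_M$. Its aimpoint $q_j$ is the unique lowest point of $\bigcap_{i\in S_j}\mathcal B_{ij}$. Define
$$V_c(\mathbf x)=\max_{S_1,\dots,S_M}\ \sum_j y(q_j).\tag{3}$$
Let $\mathcal R$ be the set of states with all $p_i\ne e_j$ at which some maximizing assignment has all its aimpoints above the border. On $\mathcal R$, with $d=2$, formula (3) is the Value found in [11], where it is also noted that two pursuers per evader suffice.

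Parallel pursuit keeps $E_j$ in every ball $\mathcal B_{ij}$, $i\in S_j$, until capture. Hence $V\ge V_c$ on $\mathcal R$.

Ratios of heights depend on where the border lies. We therefore compare the two games through the evaders' total advance, or *penetration*:
$$L=\sum_jy(e_j)-V,\qquad L_c=\sum_jy(e_j)-V_c.$$
The ratio $L_c/L$ is the *price of commitment*.

## III. 2 vs. 2 Differential Game

Let $N=M=d=2$. Assignment $\mathcal A_1$ pairs $P_j$ with $E_j$, and $\mathcal A_2$ exchanges the targets. In the *nominal play* of $\mathcal A_1$, all four players head to their aimpoints at full speed.

**Theorem 1.** *Suppose that $\mathcal A_1$ is optimal at $\mathbf x\in\mathcal R$ and has its aimpoints above the border. Suppose also that, at a time $T$ before the first capture, its nominal play reaches a state where $\mathcal A_2$ is strictly better and has its aimpoints above the border. Then $V(\mathbf x)>V_c(\mathbf x)$. For every choice of the four speeds with $\alpha<1$, these conditions hold on a nonempty open set.*

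*Proof.* Choose $\gamma>0$ and a neighborhood $O$ of the nominal state at time $T$ such that, throughout $O$, we have $p_j\neq e_j$, and $\mathcal A_2$ is better by at least $\gamma$ and has its aimpoints above the border. The pursuers use parallel pursuit under $\mathcal A_1$, and switch to $\mathcal A_2$ at time $T$ exactly when $\mathbf x(T)\in O$.

Let $\Phi(t)$ be the sum of the aimpoint heights of $\mathcal A_1$, counting a captured evader at its capture height. By Lemma 1, $\Phi(T)\ge\Phi(0)=V_c(\mathbf x)$. A switch therefore gives $J\ge V_c(\mathbf x)+\gamma$.

Without a switch, $J\ge\Phi(T)$, and we claim that $\Phi(T)-\Phi(0)$ is then bounded away from zero. Otherwise there is a sequence of plays without a switch in which
$$\int_0^{\min(T,t_j)}\varphi_j(\dot e_j)\,dt\to0,\qquad j=1,2.$$
By Lemma 1, the evaders' velocities on these intervals approach the nominal ones in $L^1$. So do the pursuers' velocities, which are continuous functions of them. Eventually no capture occurs by time $T$ and $\mathbf x(T)\in O$, a contradiction. Thus $V(\mathbf x)>V_c(\mathbf x)$.

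For the last statement, ignore the border for the moment and take the state $\mathbf x^*$ given by
$$p_1=(0,0),\quad e_1=(0,1),\quad p_2=(-\delta,1),\quad e_2=(\delta,0).$$
For small $\delta>0$, (1) shows that $\mathcal A_2$ is strictly better. Let $\mathbf f$ be the list of nominal velocities of $\mathcal A_1$ at $\mathbf x^*$. The velocity of $P_1$ is vertical and that of $E_2$ is not. The nominal play from $\mathbf x^*-T\mathbf f$ has the same velocities and reaches $\mathbf x^*$ at time $T$.

In the state $-\mathbf f$, every player needs exactly one unit of time to reach the origin. The origin therefore lies on all four Apollonius circles, and it is the lowest point of both circles of $\mathcal A_1$. It is not the lowest point of the $P_1E_2$ circle, whose center is off the vertical axis. So $\mathcal A_1$ is strictly better at $-\mathbf f$.

The quantities (1) are continuous and positively homogeneous in the state. Hence $\mathcal A_1$ is strictly better at $\mathbf x^*-T\mathbf f$ for large $T$. Translate this state upward until all aimpoints involved are above the border. All the required inequalities are strict, so they persist in a neighborhood. $\square$

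## IV. Multi-Agent Differential Game

We first bound the price of commitment for arbitrary speeds and show that the bound is sharp. We then give conditions under which the price equals one.

### A. Case: arbitrary speed ratios

**Theorem 2.** *For all $d\ge2$, $N\ge M$, $\alpha<1$ and $\mathbf x\in\mathcal R$,*
$$L\le L_c\le K(\alpha)L,\qquad K(\alpha)=\frac{2-\alpha^2}{2(1-\alpha^2)}.\tag{4}$$
*Equivalently, $V_c\le V\le V_c+\frac{\alpha^2}{2-\alpha^2}L_c$. The evaders secure this bound by moving straight toward the border.*

*Proof.* For one pair, let $k=1-\alpha_{ij}^2$ and $b=-\alpha_{ij}u\cdot n$. Since $(2\sqrt k)^2+(1-k)^2=(1+k)^2$, the Cauchy-Schwarz inequality gives
$$\sqrt{k+b^2}\ge\frac{2k-(1-k)b}{1+k},\qquad\text{so}\qquad b+\sqrt{k+b^2}\ge\frac{2k}{1+k}(1+b).$$
By (1) and (2), $\ell_{ij}\le K(\alpha_{ij})h_{ij}(-n)\le K(\alpha)h_{ij}(-n)$.

With $\sigma$ ranging over the injections of evaders into pursuers, put
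$$L_\downarrow=\min_\sigma\sum_jh_{\sigma(j)j}(-n),\qquad L_m=\min_\sigma\sum_j\ell_{\sigma(j)j}.$$
Let all evaders move in direction $-n$ at full speed. If they are all captured, their captors define an injection $\sigma$, and $E_j$ has descended by at least $h_{\sigma(j)j}(-n)$. Hence $L\ge L_\downarrow$. Adding pursuers to a set $S_j$ cannot lower its aimpoint, so $L_c\le L_m$. Altogether,
$$L_\downarrow\le L\le L_c\le L_m\le K(\alpha)L_\downarrow,\tag{5}$$
which proves (4). $\square$

Let $\Pi_d(\alpha)$ be the supremum of $L_c/L$ over all team sizes, all speeds with ratios at most $\alpha$, and all states in $\mathcal R$. To show that (4) is sharp, we need formations in which no maneuver of the evaders does appreciably better than going straight.

**Theorem 3.** *We have $\Pi_d(\alpha)=K(\alpha)$ in each of the following cases:*

1. *$d=2$ and $\alpha\le\alpha_0:=\sqrt{2-2^{2/3}}=0.642\ldots$;*
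2. *$(d-1)(1-\alpha^2)^2\ge\alpha^2(1-\alpha^2/4)$.*

*The supremum is approached with $N=M$ and a common speed within each team. Case 2 covers $\alpha\le0.723$ for $d=3$, and every $\alpha<1$ for sufficiently large $d$.*

*Proof.* The pursuers have speed $1$ and the evaders speed $\alpha$. All evaders start at one point $e$, and depths are measured downward from $e$.

*Step 1: directions.* Let $b_1,\dots,b_{d-1}$ be an orthonormal basis of $n^\perp$, and let $Z$ consist of the $m=2(d-1)$ unit vectors
$$u=\tfrac\alpha2\,n\pm\sqrt{1-\alpha^2/4}\;b_l.$$
A pursuer at $e-u$ has $\ell=\alpha K(\alpha)$. Write $h_u$ for its function (2). We claim that
$$\sum_{u\in Z}h_u(\omega)\le m\alpha\qquad\text{for every descending direction }\omega.\tag{6}$$

Put $k=1-\alpha^2$, $a=\alpha^2/2$ and $\gamma=-\omega\cdot n$. Then $\alpha u\cdot\omega=-a\gamma+\eta_u$, where the $\eta_u$ have mean zero and mean square $\alpha^2(1-\alpha^2/4)(1-\gamma^2)/(d-1)$. By (2), inequality (6) is equivalent to
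$$\frac1m\sum_{u\in Z}\sqrt{k+(\eta_u-a\gamma)^2}\le R:=\frac k\gamma+a\gamma.\tag{7}$$
Since $R^2=k+a^2\gamma^2+k^2(1-\gamma^2)/\gamma^2$, concavity of the square root proves (7) in case 2. Case 1 is proved in the Appendix.

*Step 2: one squad against one moving point.* Fix an integer $\Lambda\geq1$. A *squad* consists of $m\Lambda$ pursuers at the points $e-u/l$, with $u\in Z$ and $l=1,\dots,\Lambda$. Suppose they all use parallel pursuit against a single point that starts at $e$, has speed at most $\alpha$, and keeps moving after it is hit. Every member hits it by time $T=1/(1-\alpha)$. We claim that the depths of the hits sum to at most
$$D=m\alpha\,(1+\ln(m\Lambda)).\tag{8}$$

For $\zeta>0$, let $\nu(\zeta)$ count the members whose hit has depth at least $\zeta$. If there is such a member, let $q$ be the first point of the path at depth $\zeta$, and let $\omega$ be the direction from $e$ to $q$. By Lemma 1, $q$ lies in the initial ball of each counted member. For the member $(u,l)$ this means $l\zeta\le h_u(\omega)$.

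Hence (6) gives $\nu(\zeta)\le m\alpha/\zeta$. In particular $\nu(\zeta)=0$ for $\zeta>m\alpha$. The sum of the depths is thus at most
$$\int_0^{m\alpha}\min\{m\Lambda,\ m\alpha/\zeta\}\,d\zeta=D.$$

*Step 3: many squads against many evaders.* Take $Q$ identical squads and $M=Qm\Lambda$ evaders. Every assignment is one-to-one and gives
$$L_c=Qm\alpha K(\alpha)\sum_{l=1}^\Lambda\frac1l.\tag{9}$$
The evaders can now separate. For large $Q$, however, almost every evader must share its approximate path with many others, and whole squads can be sent after such groups.

Fix $\varepsilon>0$, divide $[0,T]$ into equal intervals of length at most $\varepsilon/4$, and choose a finite $\varepsilon/(2T)$-net in the ball of velocities of radius $\alpha$. Give each evader a *shadow*, an auxiliary motion in the spirit of control with a guide [15]. The shadow rests at $e$ during the first interval. On each later interval, its velocity is a net point nearest to the evader's mean velocity over the preceding interval.

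The shadow is within $\varepsilon/2$ of the evader's piecewise linear interpolant delayed by one interval, and hence within $\varepsilon$ of the evader. The possible histories of a shadow form a finite tree. Its number of nodes $G$ does not depend on $Q$.

The pursuers group the unpaired evaders into classes with the same shadow history. Each class is followed by some squads, whose unpaired members use parallel pursuit against its shadow. These squads have identical histories, so each has the same number $m'$ of unpaired members. We maintain the invariant that a class followed by $g$ squads has exactly $gm'$ evaders. This holds initially and is preserved by two rules.

- When a member of each of the $g$ squads hits the shadow, these $g$ pursuers are paired with distinct evaders of the class.
- When a class splits, a subclass with $s$ evaders receives $\lfloor s/m'\rfloor$ squads and releases its remaining $s\bmod m'$ evaders. The squads not allocated are dismissed. Their unpaired members are exactly as numerous as the released evaders, and are paired with them arbitrarily.

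A paired pursuer captures its evader by parallel pursuit. This defines a nonanticipative strategy.

Every pairing occurs by time $T$, at distance at most $1+2T$. By (1), no evader descends by more than $C_0=\alpha T+\alpha(1+2T)/(1-\alpha)$. We place $e$ higher than $C_0$, so the border is never reached and the state is in $\mathcal R$.

A squad that is never dismissed follows a single shadow, so (8) applies to it. Each of its members is within $\varepsilon$ of its evader when paired. By (1), the capture is at most $\varepsilon/(1-\alpha)$ deeper than the hit on the shadow.

At most $Gm\Lambda$ evaders are released in total, so at most $Gm\Lambda$ squads are dismissed. Charging $C_0$ to every member of a dismissed squad gives
$$L\le Q\left(D+\frac{m\Lambda\varepsilon}{1-\alpha}\right)+G(m\Lambda)^2C_0.$$
Compare this with (9), let $Q\to\infty$, and then let $\varepsilon\to0$. We obtain
$$\Pi_d(\alpha)\ge K(\alpha)\,\frac{\sum_{l\le\Lambda}1/l}{1+\ln(m\Lambda)}.$$
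The fraction tends to one as $\Lambda\to\infty$, and Theorem 2 gives the reverse inequality. $\square$

**Remark 1.** No pursuer in this strategy abandons an evader with which it has been paired. The whole gain comes from postponing the assignment, so that an evader cannot tell from which side it will be captured.

### B. Case: slow evaders

The next theorem removes the commitment hypothesis with no loss. It does not require the optimal assignment to be unique.

**Theorem 4.** *For every $M$, $\Delta\ge1$ and $\theta\in(0,\pi]$ there is $\alpha_*>0$, independent of $N$ and $d$, with the following property. Suppose that $\mathbf x\in\mathcal R$, $\alpha\le\alpha_*$, and*

- *any two pursuer speeds, any two evader speeds, and any two pursuer-evader distances have ratio at most $\Delta$;*
- *each pursuer sees any two evaders at an angle of at least $\theta$.*

*Then $V(\mathbf x)=V_c(\mathbf x)$. Parallel pursuit under an optimal assignment with aimpoints above the border is optimal among all nonanticipative strategies.*

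*Proof.* We construct evader strategies that guarantee $J\le V_c(\mathbf x)+\varepsilon$. Steps 1–3 show that hedging between optimal assignments costs the pursuers at least as much as it costs the evaders. Steps 4 and 5 turn this into a strategy.

Scale space and time so that the largest pursuer-evader distance and the largest pursuer speed equal $1$. The letters $c,C$ denote positive constants depending only on $M,\Delta,\theta$, and $\alpha\le1/2$ is taken sufficiently small.

Let $U$ be the set of states in which every player is less than $2t_0$ from its initial position. Choose $t_0=t_0(\Delta,\theta)>0$ so that, on $U$, all pursuer-evader distances lie in $[1/(2\Delta),2]$ and all viewing angles are at least $\theta/2$. Then $v_j$ and $r_{ij}$ lie in $[c\alpha,C\alpha]$ on $U$.

*Step 1: gradients of $V_c$.* The ball $\mathcal B_{ij}$ is $\{f_{ij}\le0\}$, where
$$f_{ij}(q)=\frac{|q-o_{ij}|^2-r_{ij}^2}{2r_{ij}}=\frac{|q-e_j|^2-\alpha_{ij}^2|q-p_i|^2}{2\alpha_{ij}|z_{ij}|}.$$
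A *certificate* at a state of $U$ consists of an optimal assignment, its aimpoints, and multipliers $\lambda_i\ge0$ such that, for each $j$,
$$\lambda_if_{ij}(q_j)=0\quad(i\in S_j),\qquad\sum_{i\in S_j}\lambda_i\nu_i=-n,\qquad\nu_i=\frac{q_j-o_{ij}}{r_{ij}}.$$
The multipliers exist by the Karush-Kuhn-Tucker theorem, since $e_j$ is interior to its balls. Expanding about $q_j$ gives, for every $q$,
$$y(q)+\sum_{i\in S_j}\lambda_if_{ij}(q)=y(q_j)+|q-q_j|^2\sum_{i\in S_j}\frac{\lambda_i}{2r_{ij}}.\tag{10}$$

If $\lambda_i>0$, then $\nu_i$ is a unit vector, and $q_j-e_j=r_{ij}(\nu_i+\alpha_{ij}u_{ij})$ makes an angle of at most $\arcsin\alpha$ with it. The same angle bound holds for the positive combination $-n$ of these $\nu_i$. In particular $-n\cdot\nu_i\ge1-2\alpha^2$. Therefore
$$\angle(q_j-e_j,-n)\le\arcsin\alpha,\qquad c\alpha\le|q_j-e_j|\le C\alpha,\qquad1\le\sum_{i\in S_j}\lambda_i\le2.\tag{11}$$
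These bounds hold for the aimpoint of any nonempty set of pursuers, whether or not it belongs to an optimal assignment.

Keep the assignment and multipliers fixed, minimize the left side of (10) over $q$, and sum over $j$. The result is a smooth function of the state. It is at most $V_c$ on $U$, with equality at the state of the certificate. By the envelope theorem, its gradient $\xi$ there satisfies
$$A_j:=-v_j\xi_{e_j}=\sum_{i\in S_j}\frac{\lambda_iw_i}{|z_{ij}|}(q_j-e_j),\qquad B_i:=w_i\xi_{p_i}=\frac{\lambda_iv_j}{|z_{ij}|}(q_j-p_i)\quad(i\in S_j).$$
Since $w_i|q_j-e_j|=v_j|q_j-p_i|$ whenever $\lambda_i>0$,
$$|A_j|=\sum_{i\in S_j}|B_i|\le C\alpha,\qquad|B_i|\ge c\alpha\lambda_i.\tag{12}$$

By (11), $V_c$ is a maximum of smooth functions over a compact parameter set, so it is locally Lipschitz. Let $\Gamma(\mathbf x')$ be the set of gradients obtained from certificates at $\mathbf x'$. It contains $\nabla V_c(\mathbf x')$ whenever that gradient exists. The map $\Gamma$ is bounded and has a closed graph, because limits of certificates are certificates.

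*Step 2: two certificates at one state.* Distinguish the second certificate by a prime. Call a pursuer *contested* if the two assignments give it different evaders, and put
$$\chi=\sum_{i\text{ contested}}\min(\lambda_i,\lambda_i').$$
We claim that
$$|q_j-q_j'|\le C\alpha\chi\qquad\text{for all }j.\tag{13}$$
For $\chi\ge1$ this follows from (11).

For $\chi<1$, form a third assignment in which $P_i$ follows the first assignment if $\lambda_i\ge\lambda_i'$, and the second otherwise. The pursuers removed from the sets $S_j$ have total multiplier at most $\chi$. By (11), each evader retains a pursuer. Let $q_j''$ be the new aimpoints. Optimality gives $\sum_j y(q_j'')\le\sum_j y(q_j)$.

For a retained pursuer, $f_{ij}(q_j'')\le0$. For a removed pursuer with $\lambda_i>0$, the bound $|q_j''-q_j|\le C\alpha$ gives
$$f_{ij}(q_j'')=\nu_i\cdot(q_j''-q_j)+\frac{|q_j''-q_j|^2}{2r_{ij}}\le C|q_j''-q_j|.$$
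Summing (10) at $q=q_j''$ yields
$$\frac c\alpha\sum_j|q_j''-q_j|^2\le C\chi\max_j|q_j''-q_j|.$$
Thus $|q_j''-q_j|\le C\alpha\chi$. The same argument applies to the second certificate, which proves (13).

By (11) and (13), the angle between $A_j$ and $A_j'$ is at most $C\alpha$ and also at most $C\chi$. Consequently
$$1-\cos\angle(A_j,A_j')\le C\alpha\chi.\tag{14}$$

*Step 3: the Hamiltonian on mixtures.* Let
$$H(\xi)=\sum_iw_i|\xi_{p_i}|-\sum_jv_j|\xi_{e_j}|.$$
We show that $H\le0$ on the convex hull of $\Gamma(\mathbf x')$ for every $\mathbf x'\in U$. This is the analogue, for the present game, of condition (E) in [8].

Take finitely many certificates, indexed by $s$, with weights $\pi_s\ge0$ summing to one. Let $\chi_{ss'}$ be the quantity $\chi$ for a pair of them, and put $\bar\chi=\sum_{s,s'}\pi_s\pi_{s'}\chi_{ss'}$. For vectors $X^s$ define
$$g(X)=\sum_s\pi_s|X^s|-\Big|\sum_s\pi_sX^s\Big|.$$
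By (12), $H(\sum_s\pi_s\xi^s)=\sum_jg(A_j)-\sum_ig(B_i)$.

Project $\sum_s\pi_sA_j^s$ onto the direction of $A_j^{s'}$ and average over $s'$. With (12) and (14), this gives
$$g(A_j)\le\sum_{s,s'}\pi_s\pi_{s'}|A_j^s|\big(1-\cos\angle(A_j^s,A_j^{s'})\big)\le C\alpha^2\bar\chi.$$

Next let $\omega_i$ be the direction of $\sum_s\pi_sB_i^s$, or any unit vector if this sum is zero. Put $\beta_i^s=|B_i^s|-B_i^s\cdot\omega_i\ge0$, so that $g(B_i)=\sum_s\pi_s\beta_i^s$. Suppose $P_i$ is contested by $s$ and $s'$, with both multipliers positive. Then $\angle(B_i^s,B_i^{s'})\ge\theta/2-C\alpha\ge\theta/4$, so one of these vectors makes an angle of at least $\theta/8$ with $\omega_i$. By (12),
$$\beta_i^s+\beta_i^{s'}\ge c\alpha\min(\lambda_i^s,\lambda_i^{s'}).$$
Multiplying by $\pi_s\pi_{s'}$ and summing gives $\sum_ig(B_i)\ge c\alpha\bar\chi$. Hence $H\le(C\alpha^2-c\alpha)\bar\chi\le0$ for small $\alpha$.

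*Step 4: play on $[0,t_0]$.* During this interval the state remains in a compact subset of $U$, and no capture is possible. Let $V^\delta$ be a mollification of $V_c$ at scale $\delta$. Its gradient is an average of elements of $\Gamma$ at states within distance $\delta$. By Step 3, the closed graph property and compactness, $H(\nabla V^\delta)\le o(1)$ uniformly on that compact set as $\delta\to0$.

By (11), $-\nabla_{e_j}V^\delta$ is nonzero and within an angle $\arcsin\alpha$ of $-n$. Each evader moves at full speed in this direction, updating it at sampling times spaced by $\tau$. Against any nonanticipative strategy this defines a play, by induction on the sampling intervals. Along it,
$$\frac d{dt}V^\delta(\mathbf x(t))\le H(\nabla V^\delta(\mathbf x(t)))+O_\delta(\tau).$$
Choosing first $\delta$ and then $\tau$ small, the evaders guarantee
$$V_c(\mathbf x(t_0))\le V_c(\mathbf x)+\varepsilon.\tag{15}$$

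*Step 5: play after $t_0$.* Let $S_j^*$ be the set of pursuers that have headed nearly straight toward $E_j$, in the sense that
$$|e_j(0)-p_i(t_0)|\le|e_j(0)-p_i(0)|-w_it_0\cos(\theta/3).$$
The displacement of such a pursuer is within an angle $\theta/3$ of $e_j(0)-p_i(0)$. The sets $S_j^*$ are therefore disjoint.

From time $t_0$, evader $E_j$ moves at full speed along the ray through the lowest point of $\bigcap_{i\in S_j^*}\mathcal B_{ij}(t_0)$, or in direction $-n$ if $S_j^*$ is empty. We may assume that all evaders are captured above the border. Let $P_{\sigma(j)}$ be the captor of $E_j$.

Suppose first that $\sigma(j)\in S_j^*$ for all $j$. Then each evader reaches the point at which it aims. The disjoint sets $S_j^*$ extend to an assignment whose aimpoints are no lower. So $J\le V_c(\mathbf x(t_0))$, and (15) applies.

Otherwise, put
$$T_{ij}=\frac{|e_j(0)-p_i(0)|}{w_i},\qquad W=\min_{\sigma'}\sum_jv_jT_{\sigma'(j)j}\le M\alpha,$$
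with the minimum taken over injections. By (1), $L_c\le W/(1-\alpha)$. The triangle inequality gives $(1+\alpha)t_j\ge T_{\sigma(j)j}$ for every $j$. For an index with $\sigma(j)\notin S_j^*$, it gives
$$(1+\alpha)t_j\ge T_{\sigma(j)j}+t_0(1-\cos(\theta/3)).$$
Throughout the play, $E_j$ descends at rate at least $v_j\sqrt{1-\alpha^2}$. The total descent is therefore at least $(1-\alpha)(W+c\alpha)$. For small $\alpha$ this exceeds $W/(1-\alpha)$, so $J<V_c(\mathbf x)$.

In both cases $J\le V_c(\mathbf x)+\varepsilon$. Since committed parallel pursuit guarantees $V_c(\mathbf x)$, the theorem follows. $\square$

**Remark 2.** By Theorem 1, $\alpha_*$ cannot be chosen independently of $\Delta$ and $\theta$. Example 1 below shows that the angle condition cannot be omitted, and Example 2 shows the same for the speed condition.

## V. Examples

The formations in Theorem 3 are very large. Two small planar engagements already give the leading term of $K(\alpha)-1$ as $\alpha\to0$ and its order of growth as $\alpha\to1$. In both, the pursuers have speed $1$, the evaders have speed $\alpha$, and $k=1-\alpha^2$. Coordinates are taken relative to a point far above the border.

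*Example 1.* Let $\alpha\le0.6$, so that $\alpha\le k$. Two evaders start at $(0,0)$ and two pursuers at $(\pm1,0)$. Then $L_c=2\alpha/k$.

The pursuers stay at the evaders' mean height and move inward with horizontal speed $\sqrt k$. At the first time $t$ when a pursuer and an evader have the same abscissa, these two are paired, as are the other two. Both pairs then continue with parallel pursuit.

At that time the pursuers' abscissas are $\pm\rho$, where $\rho=1-\sqrt k\,t\le\alpha t$. Hence $\rho\le\alpha/(\alpha+\sqrt k)$. Let $D_1,D_2\le\alpha t$ be the descents so far. The vertical offsets of the two pairs are $\pm(D_1-D_2)/2$, and their horizontal offsets are $0$ and at most $2\rho$. By (1), the total descent is at most
$$D_1+D_2+\frac\alpha k\big(|D_1-D_2|+2\rho\big)\le2\alpha t+\frac{2\alpha\rho}k=\frac{2\alpha}k\big(\sqrt k+(1-\sqrt k)\rho\big).$$
Therefore
$$\frac{L_c}L\ge\frac{\alpha+\sqrt k}{\alpha+k}=1+\frac{\alpha^2}2+O(\alpha^3),$$
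while $K(\alpha)=1+\alpha^2/2+O(\alpha^4)$.

*Example 2.* Three pursuers start at $(-2,0),(0,0),(2,0)$ and two evaders at $(\pm1,2)$. Under any assignment one evader has a single pursuer, and it contributes at least $\alpha(\sqrt5-2\alpha)/k$ to $L_c$. Every ball of the other evader contains the ball of radius $\alpha\sqrt5/(1+\alpha)$ about that evader, so it contributes at least this radius.

Without commitment, let the two outermost unpaired pursuers move horizontally toward each other at full speed, while any other unpaired pursuer waits. From left to right the unpaired players alternate between pursuers and evaders. Whenever two neighbors reach the same abscissa, they are paired and parallel pursuit begins. Removing them preserves the alternation.

The horizontal span of the unpaired pursuers is at most $4-2t$, so both evaders are paired by time $2$. An evader paired after descending by $D\le2\alpha$ is directly above its pursuer. Its total descent is at most
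$$D+\frac{\alpha(2-D)}{1+\alpha}\le\frac{4\alpha}{1+\alpha}.$$
It follows that
$$\frac{L_c}L\ge\frac{\sqrt5-2}{8(1-\alpha)}+\frac{2+\sqrt5}8.\tag{16}$$

**Corollary 1.** *For every $0<\alpha<1$,*
$$\tfrac1{20}\big(K(\alpha)-1\big)\le\Pi_2(\alpha)-1\le K(\alpha)-1.$$

*Proof.* By Theorems 2 and 3, only the lower bound for $\alpha>\alpha_0$ remains. Put $X=1/(4(1-\alpha))\ge K(\alpha)-1$. If $X\le7$, monotonicity of $\Pi_2$ gives $\Pi_2(\alpha)-1\ge K(\alpha_0)-1>0.35\ge X/20$. If $X\ge7$, then (16) gives $\Pi_2(\alpha)-1\ge0.118X-0.471\ge X/20$. $\square$

## VI. Extensions

The two ends of (5) come from linear assignment problems, which the Hungarian algorithm solves in $O(N^3)$ arithmetic operations [16]. Coalitions need not be enumerated.

**Corollary 2.** *On $\mathcal R$, the best one-to-one assignment satisfies $L\le L_m\le K(\alpha)L$. The constant in this comparison is attained in the plane for every $\alpha<1$.*

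*Proof.* The inequalities follow from (5). For equality, take one evader at $e$, far above the border, and two pursuers at $e-u$, $u\in Z$, with $Z$ and the speeds as in the proof of Theorem 3. Then $L_m=\alpha K(\alpha)$. By symmetry the lowest point of the intersection of the two disks is directly below $e$, and (2) gives $L_\downarrow=L_c=\alpha$. Hence $L=\alpha$. $\square$

**Remark 3.** Suppose an evader that reaches the border simply contributes height zero, instead of defeating the pursuers. Then the bound $L\le L_m\le K(\alpha)L$ holds at every state with the evaders above the border. In the definitions of $L_m$ and $L_\downarrow$, replace each term by its minimum with $y(e_j)$. This preserves the termwise inequality in the proof of Theorem 2, and the evaders that reach the border can be matched to unused pursuers.

## VII. Conclusions

The border defense game was analyzed without a fixed assignment, at states where a best assignment protects the border. The committed solution of [11] remains exact for sufficiently slow evaders seen in distinct directions. In general it overestimates the evaders' penetration by a factor of at most $(2-\alpha^2)/(2-2\alpha^2)$, and this is the best constant valid in all dimensions. Two questions remain open: the exact planar constant for $\alpha>\alpha_0$, and a formula for the Value at states where switching helps.

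## VIII. Appendix

### The planar case of inequality (7)

For $d=2$ the two values of $\eta_u$ are $\pm\eta$, where $\eta^2=(2a-a^2)(1-\gamma^2)$, and $k=1-2a$. The left side of (7) is the mean distance from $(\eta,\sqrt k)$ to the points $(\pm a\gamma,0)$. It is at most $R$ exactly when $(\eta,\sqrt k)$ lies in the ellipse with those foci and semimajor axis $R$, that is, when
$$\frac{\eta^2}{R^2}+\frac k{R^2-a^2\gamma^2}\le1.$$
With $t=\gamma^2\in(0,1]$,
$$R^2=\frac{(k+at)^2}t,\qquad1-\frac k{R^2-a^2t}=\frac{k(1-t)}{k+2at}.$$
It therefore suffices to show that
$$2a-a^2\le k\,F(t),\qquad F(t)=\frac{(k+at)^2}{t(k+2at)}=\frac kt+\frac{a^2t}{k+2at}.$$
We have $F'(t)=-k/t^2+a^2k/(k+2at)^2<0$ and $F(1)=(1-a)^2$. The inequality thus holds for all $t$ provided that $1-(1-a)^2\le k(1-a)^2$. This is $2(1-a)^3\ge1$, or equivalently $\alpha^2\le2-2^{2/3}$. $\square$
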